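# On the Limit of Alternating Optimization in Mutual Information Optimal Control of Linear Systems: PSPACE-Hardness and Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutual information optimal control problems are usually solved by optimizing a feedback policy and an open-loop prior in turn. For linear systems with quadratic costs and Gaussian priors, Enami and Kashima gave sufficient conditions on the temperature under which this iteration leads to a stochastic feedback policy or to the deterministic open-loop policy. We show that no polynomial-time test can make these conditions exact, unless P = PSPACE. Given rational problem data and an initial prior, it is PSPACE-hard to decide whether the iteration converges to the open-loop policy. This holds for time-invariant single-input systems whose state dimension equals the horizon $T$, even when the open-loop policy is the unique optimum over Gaussian priors. We also construct instances of size polynomial in $T$ on which the iteration converges to that optimum but remains suboptimal by a fixed amount for $2^{2^{\Omega(T)}}$ iterations. Both results are worst-case statements in exact arithmetic, and the instances have finely tuned data and exponentially small process noise.

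## 1 Introduction

Mutual information regularization penalizes the Kullback–Leibler (KL) divergence between a feedback policy and a state-independent prior, and optimizes both [10, 12]. The standard method alternates between the two, as in the Blahut–Arimoto algorithm [2, 3]. It reaches an optimum when the state distribution does not depend on the policy [12]. In control problems this assumption fails and the objective is nonconvex [9, 19].

Enami and Kashima [5, 6] studied the iteration for linear systems with quadratic costs and Gaussian priors, and later for density control [7]. In [6] they proved that its cluster points are fixed points. They also proved that it converges to the deterministic open-loop policy above an explicit temperature and, under rank assumptions, stays stochastic below another. For temperatures in between, they noted that an a priori description of the limit is difficult. No convergence rate is given there.

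We show that both gaps are unavoidable in the worst case. Theorem 1 states that, given the problem data and the initial prior, it is PSPACE-hard to decide whether the iteration converges to the open-loop policy. The two outcomes in the reduction are far apart. In one, all gains and variances tend to zero. In the other, the first input keeps a conditional variance of at least $1/2$ and discloses at least $1/5$ nat about the state. Theorem 2 is unconditional: for horizon $T=14L+46$, the iteration can look like the second outcome for $2^{2^L}$ steps and then converge to the first.

In both theorems the plant is a single-input cyclic shift register of dimension $T$, and the open-loop policy is the unique optimum over Gaussian priors. The terminal weight and the initial covariance are well conditioned. They are tuned to exponential precision, and the process noise is exponentially small.

Predicting an iterative method is known to be PSPACE-hard for the simplex method [8], for $k$-means [17] and for online gradient descent [4]. Continuous-time systems with a Lyapunov function can also carry out general computations [18]. The closest time bounds are due to Anagnostides et al. [1], building on [16]. They prove an exponential bound for follow the regularized leader in two-player potential games, and a bound doubly exponential in the number of players for fictitious play. We borrow their mechanism, in which an option that has long been penalized takes proportionally long to return.

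Those results do not apply to the present iteration, whose objective is dictated by a Riccati equation. Our main step is to make this objective contain a quadratic program that runs a computation, together with a latch that lets the result switch off the whole controller. To our knowledge, no hardness result or superpolynomial lower bound has been published for this iteration.

**Organization.** Section 2 states the problem, and Section 3 recalls the algorithm. Section 4 constructs the instances. Section 5 presents the lower bounds, and Section 6 lists open questions. Longer proofs are in the Appendix.

**Notation.** We write $[\![k,l]\!]=\{k,\dots,l\}$. The vectors $e_k$ form the standard basis, $\mathbf 1$ is the all-ones vector, and $e_K$ is the indicator vector of a set $K$. Vector inequalities are entrywise. The determinant is $|\cdot|$, the Euclidean norm is $\|\cdot\|$, and $\mathcal I$ is mutual information in nats. The letter $c$ stands for positive absolute constants, which may differ between occurrences.

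## 2 Problem Formulation

We use the following special case of the mutual information optimal control problem (MIOCP) of [6]. Lower bounds for it apply to the general problem.

**Problem 1.** Over policies $\pi_k(\cdot|x)$ and priors $\rho_k=\mathcal N(0,s_k)$ with $s_k\ge0$, $k\in[\![0,T-1]\!]$, minimize
$$
J(\pi,\rho)=\mathbb E\Big[\sum_{k=0}^{T-1}\Big\{\tfrac12Ru_k^2+\varepsilon\,\mathcal D_{\rm KL}[\pi_k(\cdot|x_k)\|\rho_k]\Big\}+\tfrac12x_T^\top Fx_T\Big]
$$
subject to $x_{k+1}=Ax_k+Bu_k+w_k$ and $u_k\sim\pi_k(\cdot|x_k)$. Here $x_k\in\mathbb R^n$ and $u_k\in\mathbb R$. The variables $x_0\sim\mathcal N(0,\Sigma_{\rm ini})$ and $w_k\sim\mathcal N(0,\omega I)$ are independent, $R,\varepsilon,\omega>0$, and $F,\Sigma_{\rm ini}\succ0$. ◊

**Definition 1.** A *shift instance* is an instance of Problem 1 with $n=T$, coordinates indexed by $[\![0,T-1]\!]$, and
$$
Ae_j=e_{j-1\bmod T},\qquad B=e_{T-1},\qquad R=1/10,\qquad \varepsilon=1 .
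$$
It is specified by $F$, $\Sigma_{\rm ini}$ and $\omega$. ◊

The choice $\varepsilon=1$ is a normalization, since multiplying $R$, $F$ and $\varepsilon$ by a common factor only rescales $J$. We identify a prior with its variance vector $s$.

## 3 Alternating Optimization

**Algorithm 1** ([5, 6]). Start from $s^{(0)}>0$. For $i=0,1,\dots$, compute the optimal policy for the prior $s^{(i)}$, and let $s^{(i+1)}$ be the optimal prior for that policy. ◊

We rely on the following facts, stated for $\varepsilon=1$.

**Proposition 1** (Enami and Kashima [6, Sections 3–5 and their proofs]). For $s\ge0$, set $\Pi_T=F$ and
$$
C_k=R+B^\top\Pi_{k+1}B,\qquad \Sigma_{\pi_k}=\frac{s_k}{1+s_kC_k},\qquad
\Pi_k=A^\top(\Pi_{k+1}-\Sigma_{\pi_k}\Pi_{k+1}BB^\top\Pi_{k+1})A .
$$

(i) The optimal policy for $s$ is $\pi^s_k(\cdot|x)=\mathcal N(-\Sigma_{\pi_k}B^\top\Pi_{k+1}Ax,\ \Sigma_{\pi_k})$. Its cost $J(s)$ has a minimizer over $s\ge0$, and
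$$
2J(s)=\operatorname{Tr}(\Pi_0\Sigma_{\rm ini})+\omega\sum_{k=1}^T\operatorname{Tr}\Pi_k+\sum_{k=0}^{T-1}\log(1+s_kC_k).
$$

(ii) The optimal prior $s^+$ for $\pi^s$ consists of the variances of the $u_k$, and $s_k^+=s_k-2s_k^2\,\partial_kJ(s)$.

(iii) The iterates of Algorithm 1 are positive, $J(s^{(i)})$ is nonincreasing, and every cluster point is a fixed point. ◊

The prior $s=0$ gives the open-loop policy $u\equiv0$, and $\pi^s$ tends to that policy exactly when $s\to0$. With $\Phi(s):=2(J(s)-J(0))$, the update reads
$$
s_k^+=s_k-s_k^2\,\partial_k\Phi(s).\tag{1}
$$
For $H\succ0$, symmetric $Y$ and $S=\operatorname{diag}(s)$, define
$$
V(s)=S(I+HS)^{-1},\qquad \varphi_{H,Y}(s)=\log|I+HS|-\operatorname{Tr}(YV(s)).
$$
Let $s^{\ge l}$ be $s$ with the entries of index below $l$ set to zero. The next lemma is proved in Appendix A.

**Lemma 1.** For a shift instance, put $H=RI+F$ and $Y=F\Sigma_{\rm ini}F$. Then $\Sigma_{\pi_0}=V(s)_{00}$ and
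$$
\Phi(s)=\varphi_{H,Y}(s)-\omega\sum_{l=1}^{T-1}\operatorname{Tr}\big(F^2V(s^{\ge l})\big).\tag{2}
$$
◊

Every pair $H\succ RI$, $Y\succ0$ comes from a shift instance, so we may design $H$ and $Y$ directly.

## 4 Construction of Hard Instances

### 4.1 Two Blocks of Size Two

The instances are small perturbations of a direct sum of one *latch* and many *pairs*, given by
$$
H_{\rm L}=\frac15\begin{bmatrix}3&-2\\-2&3\end{bmatrix},\quad
Y_{\rm L}=\frac1{75}\begin{bmatrix}44&19\\19&44\end{bmatrix},\qquad
H_{\rm P}=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\quad
Y_{\rm P}=\begin{bmatrix}2&3/2\\3/2&2\end{bmatrix}.
$$
Write $\psi=\varphi_{H_{\rm L},Y_{\rm L}}$ and $\varphi_{\rm P}=\varphi_{H_{\rm P},Y_{\rm P}}$. For $p=(p_0,p_1)\ge0$, let $V_{\rm L}(p)$ be the matrix $V$ of the latch, and put
$$
f_j(p)=p_j-p_j^2\,\partial_j\psi(p),\qquad \nu(p)=\tfrac35\mathbf 1^\top V_{\rm L}(p)\mathbf 1,\qquad g(r)=\frac{(r-1)^2(3r+1)}{3(r+1)^2(r+5)^2}.
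$$

**Lemma 2.**

(i) The functions $f_0,f_1,\nu$ are nondecreasing in each variable, with positive partial derivatives for $p>0$. Moreover, $\nu(\mathbf 1)=1$ and $f_j(r\mathbf 1)=r-r^2g(r)$.

(ii) We have $\psi(\mathbf 1)=\log\frac{12}5-\frac{13}{15}>0.0088$. Near $\mathbf 1$,
$$\psi(p)-\psi(\mathbf 1)\ge c(p_0-p_1)^2-c^{-1}\|p-\mathbf 1\|^3 .$$

(iii) On each box $[0,\bar s]^2$ there is a constant $c'>0$ such that $\psi(p)\ge c'\|p\|$ and $\varphi_{\rm P}(a,b)\ge c'\{(a-b)^2+(a+b)^3\}$. ◊

See Appendix B for the proof. By (i), the fixed point $p=\mathbf 1$ of the latch attracts from above and repels below. The sign of an arbitrarily weak force thus decides whether the latch stays there or falls to zero. A pair has no curvature at the origin along $a=b$, so weak couplings between pairs can realize a prescribed quadratic form.

### 4.2 Programs

We describe computations by changing one variable at a time in a constraint system, as in reconfiguration problems [11]. Cells are synchronized by phases, following the usual simulation of a synchronous cellular automaton by an asynchronous one [14].

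A *chain* has cells $v\in[\![1,d]\!]$, finite alphabets $\Lambda_0,\dots,\Lambda_{d+1}$, rules $h_v:\Lambda_{v-1}\times\Lambda_{v+1}\to\Lambda_v$, and ratios $\kappa_1,\dots,\kappa_{d-1}\in\{1,2\}$. We require $\kappa_1=1$ and $\kappa_{d-1}=2$. The alphabet $\Lambda_v$ must be a singleton if $v\in\{0,d,d+1\}$ or $\kappa_v=2$.

A *label* of cell $v<d$ is a triple
$$\alpha=(\operatorname{ph}\alpha,\alpha^-,\alpha^+)\in D_v:=(\mathbb Z/7\mathbb Z)\times\Lambda_{v-1}\times\Lambda_{v+1}.$$
Its *phase* is $\operatorname{ph}\alpha$ and its *value* is $\operatorname{val}\alpha=h_v(\alpha^-,\alpha^+)$. The set $D_d$ contains only the triple of phase $1$. The sets $D_v$ are regarded as disjoint, and $N$ is the total number of labels.

For $\alpha\in D_v$ and $\beta\in D_{v+1}$, the *lag* $\ell(\alpha,\beta)\in[\![0,6]\!]$ is the residue of $\kappa_v\operatorname{ph}\beta-\operatorname{ph}\alpha$. These labels *conflict* unless one of the following holds:
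$$
\ell(\alpha,\beta)=0\ \text{ and }\ \alpha^+=\operatorname{val}\beta,\qquad\text{or}\qquad 1\le\ell(\alpha,\beta)\le\kappa_v\ \text{ and }\ \beta^-=\operatorname{val}\alpha .
$$
Only labels of adjacent cells can conflict.

A *configuration* $\sigma$ is a conflict-free choice of one label $\sigma_v$ per cell. It has lags $\ell_v=\ell(\sigma_v,\sigma_{v+1})$ and *counters*
$$
t_d=1,\qquad t_v=\kappa_vt_{v+1}-\ell_v ,
$$
so that $t_v\equiv\operatorname{ph}\sigma_v\pmod 7$. It is *terminal* if all its lags vanish. A label $\alpha\in D_v$ is a *move* of $\sigma$ if substituting it for $\sigma_v$ gives a configuration; we allow $\alpha=\sigma_v$. We write $\operatorname{val}\sigma_0$ for the element of $\Lambda_0$.

**Lemma 3.** Let $\sigma$ be a configuration.

(i) A move $\alpha\in D_v$ changes $t_v$ by some $\Delta(\alpha)\in\{-1,0,1\}$ and changes no other counter.

(ii) If $\Delta(\alpha)=0$, then $\operatorname{val}\alpha=\operatorname{val}\sigma_v$.

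(iii) A move with $\Delta=1$ conflicts with no move with $\Delta\ge0$.

(iv) If $\sigma$ is not terminal and $v$ is the least index with $\ell_v>0$, then $\beta(\sigma):=(t_v+1,\operatorname{val}\sigma_{v-1},\operatorname{val}\sigma_{v+1})\in D_v$ is a move with $\Delta=1$. ◊

A *program* consists of a chain, a start configuration $\sigma^0$, a cell $v_0$, and a set $E\subset D_{v_0}$ of *exit labels*. Let $\mathcal C$ be the set of configurations reachable from $\sigma^0$ by moves. The program is *accepting* if every terminal configuration in $\mathcal C$ contains an exit label. It is *rejecting* if no configuration in $\mathcal C$ contains one.

**Lemma 4.** For each language in PSPACE, a polynomial-time algorithm maps words in the language to accepting programs and all other words to rejecting programs. The rules are given as tables. ◊

Lemmas 3 and 4 are proved in Appendices C and D.

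### 4.3 A Quadratic Function

Fix a program, and set $\theta=1/(8N)$, $\zeta=\theta/20$ and $\mu=3^{-d}\zeta^2/4$. Define a symmetric $N\times N$ matrix $M$ as follows:

- $M_{\alpha\beta}=1$ if $\alpha$ and $\beta$ conflict or belong to the same cell, including $\alpha=\beta$;
- $M_{\alpha\beta}=\mu3^v\ell(\alpha,\beta)$ if $\alpha\in D_v$ and $\beta\in D_{v+1}$ do not conflict;
- $M_{\alpha\beta}=0$ if their cells are at distance two or more.

For $a\in\mathbb R^N_{\ge0}$, let $m_v=\sum_{\alpha\in D_v}a_\alpha$ and
$$
q(a)=\tfrac12a^\top Ma-\mathbf 1^\top a+\tfrac d2=\tfrac12\sum_{v}(m_v-1)^2+\sum_{v<d}\ \sum_{\alpha\in D_v,\,\beta\in D_{v+1}}M_{\alpha\beta}a_\alpha a_\beta .\tag{3}
$$
This is a Motzkin–Straus form [13], tilted slightly in favor of small lags. With $K=D_{v_0}\setminus E$, put
$$
\chi(a)=d+\tfrac12-(\mathbf 1+e_K)^\top a,\qquad Z=\{a\ge0:q(a)\le\zeta^2/2\}.
$$
The indicator vector of any configuration has $q\le\mu3^d=\zeta^2/4$.

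A label $\alpha$ is *heavy* if $a_\alpha\ge\theta$, and *blocked* if it conflicts with a heavy label. A *selection* of $a$ is a choice of one heavy label per cell.

**Lemma 5.** Let $a\in Z$.

(i) Selections of $a$ exist and are configurations. Any two are joined by moves that pass only through selections of $a$. If $a'\in Z$ and $\|a-a'\|\le\theta$, then $a$ and $a'$ have a common selection.

(ii) We have $\partial_\alpha q(a)\ge-\zeta$ for all $\alpha$, and $\partial_\alpha q(a)\ge\theta-\zeta$ for blocked $\alpha$.

(iii) If no label of $E$ is heavy, then $\chi(a)\le-1/4$. If no label of $K$ is heavy, then $\chi(a)\ge1/4$.

(iv) Suppose that $\partial_\alpha q(a)\le\mu/10$ whenever $a_\alpha>0$, and that $\partial_\alpha q(a)\ge-\mu/10$ whenever $\alpha$ is heavy. Then all selections $\sigma$ of $a$ have the same counters and values. If they are not terminal, then $\partial_{\beta(\sigma)}q(a)\le-\mu/4$. ◊

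See Appendix E for the proof.

### 4.4 The Instance and Its Optimal Solution

Let $T=2N+2$, $\xi=N^{-c_1}$, $\delta=4\xi^2+\xi^4$ and $\eta=4^{-c_2N}$. Here $c_1$ and then $c_2$ are sufficiently large absolute integer constants.

From now on, $O(x)$ denotes a quantity bounded by $N^{c}|x|$, uniformly in $\xi$, $\eta$ and the iteration number. Each smallness condition on $\xi$ below has the form $O(\xi)\le c$. Each one on $\eta$ follows once $O(\eta^{1/4})$ is smaller than $c$ times a fixed monomial in $\delta,\mu,\theta$. Since $\mu^{-1}$ is at most exponential in $N$, suitable $c_1$ and $c_2$ exist.

Define $N\times N$ matrices $H',Y'$ and a vector $y$ by
$$
H'_{\alpha\alpha}=Y'_{\alpha\alpha}=\xi^2,\qquad H'_{\alpha\beta}=\xi,\quad Y'_{\alpha\beta}=\frac{\delta M_{\alpha\beta}+\xi^2}{2\xi}\quad(\alpha\ne\beta),\qquad y=\tfrac3{10}\delta(\mathbf 1+e_K).
$$
In blocks of sizes $2,N,N$, let
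$$
H=\begin{bmatrix}H_{\rm L}&\eta\mathbf 1\mathbf 1^\top&0\\ \eta\mathbf 1\mathbf 1^\top&2I+H'&-I\\0&-I&2I\end{bmatrix},
$$
$$
Y=\begin{bmatrix}Y_{\rm L}-\frac3{10}\eta^2\delta(2d+1)\mathbf 1\mathbf 1^\top&-\mathbf 1y^\top&0\\ -y\mathbf 1^\top&(2-\eta^2)I+Y'-\eta\delta\operatorname{diag}(e_K)&\frac32I\\0&\frac32I&(2-\eta^2)I\end{bmatrix}.
$$
The *instance of the program* is the shift instance with
$$F=H-I/10,\qquad \Sigma_{\rm ini}=F^{-1}YF^{-1},\qquad \omega=\eta^3 .$$
Its data are rational and computable in polynomial time. At $\xi=\eta=0$, the eigenvalues of $F$ are $0.1$, $0.9$ and $2.9$, and those of $\Sigma_{\rm ini}$ lie in $[0.059,84]$. For our parameters, both spectra therefore lie in $[1/20,100]$.

Write $s=(p,\eta a,\eta b)$ and $z=(a,b)$. The initial prior has $p^{(0)}=\mathbf 1$ and $a^{(0)}=b^{(0)}$, where $a^{(0)}_\alpha=1$ for the labels of $\sigma^0$ and $a^{(0)}_\alpha=\eta$ for all others.

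**Lemma 6.** Let $W(z)=2\|a-b\|^2+\delta q(a)$. For $p\in[0,2]^2$ and $z\in[0,3]^{2N}$,
$$
\Phi(p,\eta z)=\psi(p)+\eta^2\Big\{W(z)+\delta(\nu(p)-1)\chi(a)+\tfrac12\delta(d+1)\Big\}+O(\eta^3).\tag{4}
$$
The first derivatives of the remainder with respect to $(p,z)$ are also $O(\eta^3)$. ◊

**Proposition 2.** For the instance of any program, the following hold.

(i) The prior $s=0$ is the unique minimizer of $J$.

(ii) It is the only fixed point of (1) with $p=0$ and $z\in[0,3]^{2N}$. ◊

The proofs are in Appendices F and G.

## 5 Lower Bounds for the Alternating Optimization Algorithm

Call a prior $s$ *active* if it and its policy $\pi^s$ satisfy
$$
\Sigma_{\pi_0}\ge\tfrac12,\qquad \mathcal I(x_0;u_0)\ge\tfrac15,\qquad J(s)-J(0)\ge\tfrac1{250}.
$$
While the latch is near $\mathbf 1$, the pairs descend $q$ and so execute the program. By (4), they act on the latch through the sign of $\chi$, which can change only after an exit label becomes heavy. The next proposition, proved in Appendix H, makes this precise.

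**Proposition 3.** Run Algorithm 1 on the instance of a program, from the initial prior of Section 4.4. Let $i_E\le\infty$ be the first iteration at which an exit label is heavy.

(i) For every integer $i\le i_E$, the prior $s^{(i)}$ is active, $a^{(i)}\in Z$, and all selections of $a^{(i)}$ belong to $\mathcal C$.

(ii) If the program is accepting, then $s^{(i)}\to0$. ◊

### 5.1 Hardness of Predicting the Limit

**Theorem 1.** For each language in PSPACE, a polynomial-time algorithm maps a word to a rational shift instance and a rational initial prior $s^{(0)}>0$ with the following properties.

(i) The eigenvalues of $F$ and $\Sigma_{\rm ini}$ lie in $[1/20,100]$, and the open-loop policy is the unique optimal policy of Problem 1.

(ii) If the word is in the language, Algorithm 1 converges to the open-loop policy.

(iii) Otherwise, every iterate is active.

In particular, given an instance and an initial prior, deciding whether Algorithm 1 converges to the open-loop policy is PSPACE-hard. So is deciding whether it converges to an optimal solution. ◊

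**Proof.** Apply Section 4.4 to the program of Lemma 4. Part (i) follows from that section and Proposition 2(i). Part (ii) is Proposition 3(ii). If $i_E$ is finite, some selection of $a^{(i_E)}$ contains an exit label, and it lies in $\mathcal C$ by Proposition 3(i). Hence $i_E=\infty$ for a rejecting program, which gives (iii). □

**Corollary 1.** Unless P = PSPACE, no polynomial-time test on the data, the temperature and the initial prior is necessary and sufficient for convergence of Algorithm 1 to the open-loop policy. Unless NP = PSPACE, neither this convergence nor its failure always has a polynomial-size certificate that can be checked in polynomial time. ◊

### 5.2 Doubly Exponential Time

**Theorem 2.** For every integer $L\ge1$, there are a rational shift instance with $T=14L+46$ and a rational initial prior, of total description length polynomial in $T$, with the following properties. Part (i) of Theorem 1 holds, and Algorithm 1 converges to the open-loop policy. Nevertheless, $s^{(i)}$ is active for all
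$$i\le2^{2^L}.$$
◊

See Appendix I for the proof. Both $1/\omega$ and $1/\min_ks^{(0)}_k$ are only singly exponential in $T$, so the delay exceeds every polynomial in these quantities. One exponential in Theorem 2 is the length of the computation. The other arises because the elapsed time at least doubles whenever the fastest counter advances by two.

**Remark 1.** The numerical examples in [6] start from unit prior covariances. Substituting $u_k=(s_k^{(0)})^{1/2}\tilde u_k$ turns our initial prior into that one and divides each $s_k^{(i)}$ by $s^{(0)}_k$. The data remain rational because $s_k^{(0)}\in\{1,\eta,\eta^2\}$. Both theorems thus hold for unit initial variances if $B$ and $R$ may depend on time. ◊

**Remark 2.** At $\omega=0$, the recursion (1)–(2) becomes $s_k^+=[V+VYV]_{kk}$. This is the EM update of sparse Bayesian learning with fixed noise variance [20, 21], with $H$ the Gram matrix of the dictionary. A time step at which the policy is deterministic corresponds to a pruned regressor. ◊

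## 6 Conclusion

Alternating optimization for the linear-quadratic MIOCP can perform any polynomial-space computation before it settles on feedback or on open-loop control. The sufficient conditions of [6] for its limit therefore have no exact polynomial-time counterpart unless P = PSPACE. The iteration can also need doubly exponentially many steps to reach a fixed accuracy.

Our instances have growing state dimension, small noise and finely tuned data. We do not know what happens for fixed dimension or randomly perturbed data. We have not proved membership in PSPACE or a matching upper bound on the number of iterations.

## Appendix

### A Proof of Lemma 1

By continuity we may assume $s>0$. Then $\Sigma_{\pi_k}=1/(s_k^{-1}+C_k)$, so $\Pi_k$ solves the LQR Riccati equation with input weights $R+s_k^{-1}$. Since $A^{T-1-j}B=e_j$, with $\bar x=A^{T-k}x$ we have
$$
x^\top\Pi_kx=\min_u\Big\{\sum_{j\ge k}(R+s_j^{-1})u_j^2+(\bar x+u)^\top F(\bar x+u)\Big\}=\bar x^\top\big(F-FV(s^{\ge k})F\big)\bar x ,
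$$
where $u$ is supported on $[\![k,T-1]\!]$. The matrix $A$ is orthogonal and its $T$-th power is $I$. This gives the trace terms of (2).

Now eliminate $u_{T-1},\dots,u_0$, in this order, from the quadratic form with matrix $S^{-1}+H$. The pivots are $s_k^{-1}+C_k$. Their product is $|S^{-1}+H|$, so $\prod_k(1+s_kC_k)=|I+HS|$. The last pivot is $1/V(s)_{00}$, so $\Sigma_{\pi_0}=V(s)_{00}$. □

### B Proof of Lemma 2

For any $H\succ0$ and $s>0$ we have $V=(S^{-1}+H)^{-1}$. Hence
$$
s_k^2\,\partial_kV=Ve_ke_k^\top V,\qquad s_k-s_k^2\,\partial_k\varphi_{H,Y}(s)=[V+VYV]_{kk}.\tag{5}
$$

(i) For $p>0$, the matrix $V_{\rm L}$ is the inverse of a positive definite $2\times2$ matrix with negative off-diagonal entries. It is therefore entrywise positive, and by (5) so are its partial derivatives. Since $Y_{\rm L}$ is entrywise positive, the monotonicity claims follow, extending to the boundary by continuity.

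On the vectors $(1,1)$ and $(1,-1)$, the eigenvalues of $H_{\rm L}$ are $1/5$ and $1$, and those of $Y_{\rm L}$ are $21/25$ and $1/3$. Thus $\nu(\mathbf 1)=1$ and
$$
\psi(r\mathbf 1)=\log(1+r/5)+\log(1+r)-\frac{21r}{5(5+r)}-\frac{r}{3(1+r)} .
$$
The derivative of this expression is $2g(r)$. By symmetry, $\partial_j\psi(r\mathbf 1)=g(r)$.

(ii) The value $\psi(\mathbf 1)$ follows from the last display. Since $g(1)=g'(1)=0$, the gradient of $\psi$ vanishes at $\mathbf 1$ and its Hessian there annihilates $\mathbf 1$. The off-diagonal entry of the Hessian is $-\partial_1f_0(\mathbf 1)<0$. Taylor's theorem gives the bound.

(iii) Because $V_{\rm L}\preceq H_{\rm L}^{-1}$, the function $\psi$ is coercive. Any minimizer $p$ is a fixed point of $f$. If $r=p_j$ is its largest entry, then $r=f_j(p)\le r-r^2g(r)$, so $r\in\{0,1\}$. If $r=1$, strict monotonicity forces $p=\mathbf 1$, where $\psi>0=\psi(0)$. Thus $0$ is the only minimizer. Together with $\partial_j\psi(0)=1/75$, this gives the first bound.

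For the pair, put $\Theta=1+2(a+b)+3ab$. Then
$$
\varphi_{\rm P}=\log\Theta-\frac{2(a+b)+11ab}{\Theta},\qquad
(a\partial_a+b\partial_b)\varphi_{\rm P}=\frac{4(a-b)^2+2(a+b)ab+18a^2b^2}{\Theta^2}.
$$
Integrating along the ray from the origin yields $\varphi_{\rm P}\ge\{2(a-b)^2+\frac23(a+b)ab\}/\Theta^2$. The second bound follows from $(a+b)^3=(a+b)(a-b)^2+4(a+b)ab$. □

### C Proof of Lemma 3

Cell $d$ has only the trivial move, so let $v<d$. Primes denote lags after the move.

(i) Put $\Delta=\ell_v-\ell'_v$, so that $|\Delta|\le\kappa_v$. The counter $t_v$ changes by $\Delta$, and counters of higher index are unchanged. This settles $v=1$. For $v>1$, the integer $\ell'_{v-1}-\ell_{v-1}-\kappa_{v-1}\Delta$ is divisible by $7$ and has absolute value at most $6$, so it is zero. Hence $|\Delta|\le1$, and counters of lower index are unchanged.

(ii) The lags are unchanged. If $\ell_v>0$, both values equal $\sigma_{v+1}^-$. If $v>1$ and $\ell_{v-1}=0$, both equal $\sigma_{v-1}^+$. In the remaining case $\alpha^\pm=\operatorname{val}\sigma_{v\pm1}=\sigma_v^\pm$.

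(iii) A move $\alpha\in D_v$ with $\Delta=1$ requires $\ell_v\ge1$ and, if $v>1$, $\ell_{v-1}=0$. So neither adjacent cell has a move with $\Delta=1$. By (ii), a move with $\Delta=0$ in an adjacent cell preserves that cell's phase and value.

The lag between cell $v-1$ and $\alpha$ is positive. The lag between $\alpha$ and cell $v+1$ is zero, unless $\kappa_v=2$, in which case $\Lambda_v$ is a singleton. In each case, whether $\alpha$ conflicts with the neighbor depends only on the neighbor's phase and value.

(iv) Substituting $\beta(\sigma)$ gives $\ell'_v=\ell_v-1$ and, if $v>1$, $\ell'_{v-1}=\kappa_{v-1}$. The conditions on the symbols hold by the choice of $\beta(\sigma)$, or are vacuous when $\ell_v'=1$. □

### D Proof of Lemma 4

*The program.* Consider a deterministic polynomial-space machine on the given word. Its configuration at step $\tau\ge0$ can be written as $\gamma_1(\tau),\dots,\gamma_P(\tau)$ over a fixed alphabet $\Gamma$. Here $P$ is polynomial, $\gamma_0=\gamma_{P+1}=\#$, and
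$$\gamma_j(\tau+1)=\mathsf G(\gamma_{j-1}(\tau),\gamma_j(\tau),\gamma_{j+1}(\tau))$$
for a fixed local rule $\mathsf G$. We arrange that a symbol $\star$ eventually appears if and only if the machine accepts, and that $\mathsf G$ returns $\star$ whenever an argument is $\star$. Then there is a polynomial $L\ge1$ such that, for $\tau\ge2^L$, we have $\gamma_1(\tau)=\star$ exactly when the machine accepts.

Take $d=2P+L+1$, with $\kappa_v=1$ for $v\le2P$ and $\kappa_v=2$ otherwise. For $j\in[\![1,P]\!]$, let $\Lambda_{2j-1}=\Gamma$, $\Lambda_{2j}=\Gamma^2$ and
$$
h_{2j}(l,r)=(l,r),\qquad h_{2j-1}(l,r)=\mathsf G(l_1,r_1,r_2),
$$
reading $\#$ for the missing neighbor of cells $1$ and $2P$. All other alphabets are singletons. Every configuration has $t_1\le2^L$, with equality if it is terminal.

With $\tau_j=P+2-j$, define for $t\ge-1$
$$
X_{2j-1}(t)=\gamma_j(t+\tau_j),\qquad X_{2j}(t)=\big(\gamma_j(t+\tau_j-1),\ \gamma_{j+1}(t+\tau_j-1)\big).
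$$
For the other indices $v$, let $X_v(t)$ be the unique symbol of $\Lambda_v$. Substitution shows that, for $t\ge0$,
$$
X_v(t)=h_v\big(X_{v-1}(t-1),X_{v+1}(t)\big).\tag{6}
$$
Therefore $\sigma^0_v=(0,X_{v-1}(-1),X_{v+1}(0))$, $v<d$, defines a configuration. Take $v_0=1$ and $E=\{\alpha\in D_1:\operatorname{val}\alpha=\star\}$.

*An invariant.* For a configuration $\sigma$ and $v\in[\![1,2P]\!]$, set $X_v^\sigma(t_v)=\operatorname{val}\sigma_v$, and define $X^\sigma_v(t)$ for $t>t_v$ by (6). This is well defined, by induction on increasing $t$ and decreasing $v$, because $t_v\le t_{v+1}\le t_v+1$ for these cells.

By Lemma 3, a move with $\Delta=0$, or in a cell beyond $2P$, leaves the array $X^\sigma$ unchanged. A move with $\Delta=1$ in a cell $v\le2P$ has value
$$h_v(\operatorname{val}\sigma_{v-1},\operatorname{val}\sigma_{v+1})=X_v^\sigma(t_v+1),$$
so it only deletes the entry $X_v^\sigma(t_v)$. A move with $\Delta=-1$ is the reverse of such a move. Hence $X_1^\sigma(2^L)=X_1(2^L)$ for all $\sigma\in\mathcal C$, and this symbol is $\star$ exactly when the machine accepts.

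*Correctness.* If the machine accepts, every terminal $\sigma\in\mathcal C$ has $\operatorname{val}\sigma_1=X_1^\sigma(2^L)=\star$.

Conversely, suppose that some $\sigma\in\mathcal C$ has $\operatorname{val}\sigma_1=\star$. For $t\ge t_1$, the first component of $X_2^\sigma(t+1)$ is $X_1^\sigma(t)$. This follows from (6) if $t+1>t_2$, and from $\sigma_2^-=\operatorname{val}\sigma_1$ if $t+1=t_2$. By induction, $X_1^\sigma(t)=\star$ for all $t\ge t_1$, so the machine accepts. □

### E Proof of Lemma 5

All terms on the right of (3) are nonnegative. Hence $|m_v-1|\le\zeta$, and conflicting labels satisfy $a_\alpha a_\beta\le\zeta^2/2<\theta^2$.

(i) Heavy labels do not conflict, so selections are configurations and can be changed one cell at a time. Each cell has a label with $a_\alpha\ge(1-\zeta)/N\ge2\theta$, which is heavy for $a'$ as well.

(ii) For $\alpha\in D_v$, we have $\partial_\alpha q=m_v-1+\sum_{\gamma\in D_{v\pm1}}M_{\alpha\gamma}a_\gamma$, which gives both bounds.

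(iii) Write $\chi=\frac12+\sum_v(1-m_v)-\sum_{\alpha\in K}a_\alpha$. The first sum has absolute value at most $d\zeta\le1/160$. The labels that are not heavy have total mass at most $1/8$. So the last sum is at least $7/8-\zeta$ in the first case and at most $1/8$ in the second.

(iv) Fix a selection $\sigma$. Since $\theta-\zeta>\mu/10$, no label in the support of $a$ is blocked. Every such label is therefore a move of $\sigma$.

Let $\alpha\in D_v$, $v<d$, be any move, and let $\gamma\in D_{v\pm1}$ be in the support. If $\gamma$ does not conflict with $\alpha$, then
$$
M_{\alpha\gamma}-M_{\sigma_v\gamma}=\begin{cases}-\mu3^v\Delta(\alpha),&\gamma\in D_{v+1},\\ \mu3^{v-1}\kappa_{v-1}\Delta(\alpha),&\gamma\in D_{v-1}.\end{cases}
$$
Indeed, the corresponding identities for the lag differences hold modulo $7$, and both sides lie in $[-2,2]$. If $\gamma$ conflicts with $\alpha$, the left side is at least $1/2$ and exceeds the right side. With $\kappa_0m_0:=0$, summation gives
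$$
\partial_\alpha q-\partial_{\sigma_v}q\ \ge\ -\Delta(\alpha)\,\mu\,3^{v-1}(3m_{v+1}-\kappa_{v-1}m_{v-1}),\tag{7}
$$
with equality if $\alpha$ conflicts with no label in the support. The last factor is at least $1-5\zeta\ge1/2$.

If $\Delta(\alpha)=-1$, then (7) gives $\partial_\alpha q\ge\mu/2-\mu/10$, so $a_\alpha=0$. All labels in the support thus have $\Delta\ge0$. By Lemma 3(iii), equality holds in (7) whenever $\Delta(\alpha)=1$. For such a move, $\partial_\alpha q\le\mu/10-\mu/2<-\mu/4$, and so $\alpha$ is not heavy.

Consequently every heavy label has $\Delta=0$. The claims now follow from Lemma 3(ii) and (iv). □

### F Proof of Lemma 6

We have $0\preceq V(s)\preceq H^{-1}$ and $(I+HS)^{-1}=I-HV(s)$, so both matrices have operator norm bounded by an absolute constant. Derivatives of (2) of order at most four, with respect to $s$ and the entries of $H$ and $Y$, are sums of polynomially many traces of products of bounded matrices. They are therefore $O(1)$ on any fixed box. This justifies the Taylor remainders here and in Appendix G. Expanding at the origin gives
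$$
\varphi_{H,Y}(s)=\sum_k(H_{kk}-Y_{kk})s_k+\tfrac12\sum_{k,l}(2H_{kl}Y_{kl}-H_{kl}^2)s_ks_l+O(\|s\|^3).\tag{8}
$$

Partition $H$ and $Y$ into the latch block, indexed by $1$, and the rest, indexed by $2$. Put
$$S_2=\eta\operatorname{diag}(z),\qquad \tilde H=H_{22}-H_{21}V_{\rm L}H_{12},\qquad U=S_2(I+\tilde HS_2)^{-1}.$$
Block inversion of $S^{-1}+H$, extended by continuity to $s\ge0$, yields
$$
\varphi_{H,Y}(s)=\varphi_{H_{\rm L},Y_{11}}(p)+\varphi_{\tilde H,Y_{22}}(\eta z)+2\operatorname{Tr}(Y_{21}V_{\rm L}H_{12}U)-\operatorname{Tr}(Y_{11}V_{\rm L}H_{12}UH_{21}V_{\rm L}).
$$
Here $H_{12}=O(\eta)$, $\tilde H=H_{22}+O(\eta^2)$ and $U=S_2+O(\eta^2)$. The four terms are as follows.

1. The first equals $\psi(p)+\eta^2\delta(d+\frac12)\nu(p)$.
2. By (8) and $(2+\xi^2)^2=4+\delta$, the second equals $\eta^2\{2\|a-b\|^2+\frac\delta2a^\top Ma+\delta e_K^\top a\}+O(\eta^3)$.
3. The third equals $-\eta^2\delta\nu(p)(\mathbf 1+e_K)^\top a+O(\eta^3)$.
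4. The fourth is $O(\eta^3)$, as is the noise term in (2).

Adding them gives (4). Each remainder is $\eta^3$ times a smooth function of $(p,z)$ with $O(1)$ first derivatives. □

### G Proof of Proposition 2

Write $s=(p,\hat s)$ and $\hat s=(\hat a,\hat b)$, without rescaling. By (2) and (8), the linear Taylor coefficients of $\Phi(0,\hat s)$ at the origin are at least $\eta^2-O(\eta^3)>0$. Its quadratic part is
$$
2\|\hat a-\hat b\|^2+\tfrac\delta2\hat a^\top M\hat a+O(\eta)\|\hat s\|^2 .
$$
We will use $\hat a^\top M\hat a\ge\|\hat a\|^2$ and $\|\hat s\|^2\le3\|\hat a\|^2+2\|\hat a-\hat b\|^2$.

(i) A minimizer exists and is a fixed point of (1). By (2), (5) and $V\preceq H^{-1}$, all fixed points lie in $[0,\bar s]^T$ for an absolute constant $\bar s$.

Compare $\Phi(0,\hat s)$ with $\sum_\alpha\varphi_{\rm P}(\hat a_\alpha,\hat b_\alpha)$ on this box. The latter has no linear part and has quadratic part $2\|\hat a-\hat b\|^2$. The third derivatives of the two functions differ by $O(\xi)$. Lemma 2(iii) gives
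$$
\Phi(0,\hat s)\ge c\|\hat a-\hat b\|^2+\tfrac\delta2\|\hat a\|^2-O(\eta)\|\hat s\|^2+c\sum_\alpha(\hat a_\alpha+\hat b_\alpha)^3-O(\xi)\|\hat s\|^3 ,
$$
which is positive for $\hat s\ne0$.

At $\eta=0$, the matrix $V$ has no entries between the latch and the rest, and $\Phi(p,\hat s)=\psi(p)+\Phi(0,\hat s)$. For our $\eta$ we therefore have $\nabla_p\Phi=\nabla\psi+O(\eta)$ on the box. By Lemma 2(iii),
$$\Phi(p,\hat s)\ge\Phi(0,\hat s)+(c-O(\eta))\|p\|.$$
So $\Phi>0$ on the box except at the origin.

(ii) A fixed point satisfies $\hat s^\top\nabla_{\hat s}\Phi=0$. If $p=0$ and $\hat s=O(\eta)$, the expansion above gives
$$\hat s^\top\nabla_{\hat s}\Phi\ge4\|\hat a-\hat b\|^2+\delta\|\hat a\|^2-O(\eta)\|\hat s\|^2,$$
which forces $\hat s=0$. □

### H Proof of Proposition 3

Put $\lambda=\eta^{3/4}$, so that $\lambda^3=\eta^{1/4}\eta^2$ and $\eta^2=\eta^{1/2}\lambda^2$. On the domain of Lemma 6, the update (1) becomes
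$$
p_j^+=f_j(p)-\eta^2p_j^2\{\delta\chi(a)\partial_j\nu(p)+O(\eta)\},\tag{9}
$$
$$
a_\alpha^+=a_\alpha-\eta^2a_\alpha^2G_\alpha,\qquad b_\alpha^+=b_\alpha-\eta^2b_\alpha^2G'_\alpha,\tag{10}
$$
where
$$
\begin{aligned}
G_\alpha&=4(a_\alpha-b_\alpha)+\delta\partial_\alpha q(a)-\delta(\nu(p)-1)(\mathbf 1+e_K)_\alpha+O(\eta),\\
G'_\alpha&=4(b_\alpha-a_\alpha)+O(\eta).
\end{aligned}
$$
In particular, $z$ changes by $O(\eta^2)$ per iteration.

*Step 1: an invariant box.* We claim that all iterates satisfy
$$
p\le(1+\lambda)\mathbf 1,\qquad a\le2\cdot\mathbf 1,\qquad b\le(2+\delta/8)\mathbf 1 .\tag{11}
$$
These bounds hold initially. Suppose that they hold at some iterate. By Lemma 2(i), $f_j(p)\le1+\lambda-c\lambda^2$, and the other term in (9) is $O(\eta^2)$. So the bound on $p$ persists.

Next, $\nu(p)\le1+O(\lambda)$ and $\partial_\alpha q\ge a_\alpha-1$. If $a_\alpha$ is within $\eta$ of its bound, then $G_\alpha\ge\delta/2-O(\lambda)>0$. If $b_\alpha$ is within $\eta$ of its bound, then $G'_\alpha\ge\delta/2-O(\eta)>0$. A coordinate farther from its bound cannot reach it in one step. This proves (11).

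*Step 2: confinement.* Let $i_*\le\infty$ be the first iteration with $\min_jp_j<1-\lambda$. For $i\le i_*$, monotonicity of $f$, (9) and (11) give $p^{(i)}=\mathbf 1+O(\lambda)$. Combining $\Phi(s^{(i)})\le\Phi(s^{(0)})$ with (4) and Lemma 2(ii), we obtain
$$
c\big(p_0^{(i)}-p_1^{(i)}\big)^2+\eta^2W(z^{(i)})\le\eta^2W(z^{(0)})+O(\lambda^3+\eta^2\lambda)\le\eta^2\big\{\delta\zeta^2/4+O(\eta^{1/4})\big\}.
$$
Hence, for $i\le i_*$,
$$
a^{(i)}\in Z,\qquad \|a^{(i)}-b^{(i)}\|\le\theta/2,\qquad p_0^{(i)}-p_1^{(i)}=O(\eta).\tag{12}
$$
The only selection of $a^{(0)}$ is $\sigma^0$, and consecutive iterates have a common selection by Lemma 5(i). Thus all selections of $a^{(i)}$ lie in $\mathcal C$ for $i\le i_*$.

In the same range, $G_\alpha+G'_\alpha=\delta\partial_\alpha q+O(\lambda)$. Taking reciprocals in (10), the positive quantity $\Psi_\alpha=1/a_\alpha+1/b_\alpha$ satisfies
$$
\Psi_\alpha^{(i+1)}-\Psi_\alpha^{(i)}=\eta^2\{\delta\partial_\alpha q(a^{(i)})+O(\lambda)\}.\tag{13}
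$$

*Step 3: proof of (i).* Suppose that $i<i_E$ and that $p\ge\mathbf 1$ at all iterations up to $i$. Then $i<i_*$, so $\chi(a^{(i)})\le-1/4$ by (12) and Lemma 5(iii). Since $\partial_j\nu\ge c$ near $\mathbf 1$, equation (9) gives $p_j^{(i+1)}\ge f_j(p^{(i)})\ge1$. By induction, $\mathbf 1\le p^{(i)}\le(1+\lambda)\mathbf 1$ and $i<i_*$ for every integer $i\le i_E$.

For these iterates, $\Sigma_{\pi_0}=V_{\rm L}(\mathbf 1)_{00}+O(\lambda)=2/3+O(\lambda)$. The marginal variance of $u_0$ is $p_0^+=1+O(\lambda)$, so
$$\mathcal I(x_0;u_0)=\tfrac12\log\tfrac32+O(\lambda)>\tfrac15 .$$
Finally, $J(s^{(i)})-J(0)=\psi(\mathbf 1)/2+O(\lambda)>1/250$. Together with Step 2, this proves (i).

*Step 4: an accepting program has $i_*<\infty$.* Suppose that $i_*=\infty$, and let $\Omega$ be the set of cluster points of $(p^{(i)},z^{(i)})$. The sequence is bounded, the update is continuous, and all cluster points are fixed. Therefore successive differences tend to zero. The cluster set of a bounded sequence with this property is connected [15].

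Every point of $\Omega$ satisfies (12) and $p=\mathbf 1+O(\lambda)$, and its selections lie in $\mathcal C$ by Lemma 5(i). It also satisfies $a_\alpha G_\alpha=b_\alpha G'_\alpha=0$. If $a_\alpha>0$, then $G_\alpha=0$. In addition $G'_\alpha\le O(\eta)$, because either $G'_\alpha=0$ or $b_\alpha=0$. Hence $\delta\partial_\alpha q\le O(\lambda)$. If $\alpha$ is heavy, then $b_\alpha>0$ by (12), and $\delta\partial_\alpha q=O(\lambda)$.

Lemma 5(iv) thus applies at each point of $\Omega$. The counters and values of the selections define a function on $\Omega$. It is locally constant by Lemma 5(i), and so it is constant.

If the selections are not terminal, the label $\beta=\beta(\sigma)$ is the same throughout $\Omega$, and $\partial_\beta q\le-\mu/4$ there. Then $\partial_\beta q(a^{(i)})\le-\mu/5$ for all large $i$. By (13), $\Psi_\beta^{(i)}\to-\infty$, which is impossible.

So the selections are terminal. Since the program is accepting, no label of $K$ is heavy, and $\chi\ge1/4$ on $\Omega$. At a point of $\Omega$, let $p_j$ be the larger entry of $p$. Lemma 2(i) gives $f_j(p)\le p_j$, and then (9) gives $p_j^+<p_j$. This contradicts the fixed-point property.

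*Step 5: collapse.* Let $i_*<\infty$. By (12), $p^{(i_*)}\le(1-\lambda/2)\mathbf 1$. This bound persists by the argument used for $p$ in Step 1.

Consider any cluster point, and let $r=p_j\le1-\lambda/2$ be the larger entry of $p$. Since $g(r)\ge c\lambda^2$, equation (9) yields
$$p_j^+\le r-r^2\{c\lambda^2-O(\eta^2)\}.$$
The point is fixed, so $r=0$. Proposition 2(ii) then gives $z=0$. Hence $s^{(i)}\to0$, which proves (ii). □

### I Proof of Theorem 2

*The program.* Take $d=L+4$ cells with singleton alphabets, $\kappa_1=1$, and all other ratios equal to $2$. Then $N=7L+22$ and $T=14L+46$. Let $\sigma^0$ have phase $0$ in every cell $v<d$. Let $E$ consist of the label of phase $4$ in cell $d-2$.

Every configuration has $t_{d-2}\in[\![-2,4]\!]$, so it contains the exit label exactly when $t_{d-2}=4$. Terminal configurations do, so the program is accepting. Moreover, $t_v-2\ge2(t_{v+1}-2)$ for $2\le v\le d-3$, and $t_1\ge t_2-1$. Thus $t_{d-2}=4$ implies $t_1\ge2^{L+1}$.

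By Proposition 3, $s^{(i)}\to0$, and hence $i_E<\infty$. It remains to show that $i_E\ge2^{2^L}$. Recall from Appendix H that (12) and (13) hold for $i\le i_E$.

*Passage times.* By Lemma 5(i), any selection at an iteration $i\le i_E$ is joined to $\sigma^0$ by moves through selections at iterations up to $i$. Each move changes $t_1$ by at most one, starting from $t_1=0$. So for $j\in[\![1,2^L]\!]$ there is a first iteration $i_j$ with a selection having $t_1=2j$, and
$$i_1\le i_2\le\dots\le i_{2^L}\le i_E .$$
The label $\alpha_j\in D_1$ of phase $2j$ is heavy at iteration $i_j$.

*Doubling.* Let $n_\alpha(i)$ count the iterations before $i$ at which $\alpha$ is blocked. By (13), Lemma 5(ii) and $\zeta=\theta/20$,
$$
\Psi_\alpha^{(i)}\ge\eta^2\delta\theta\,\{n_\alpha(i)-i/10\}\qquad(i\le i_E).
$$
If $\alpha$ is heavy at iteration $i$, then $\Psi^{(i)}_\alpha\le3/\theta$ by (12). In that case
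$$
n_\alpha(i)\le i/10+n_0,\qquad n_0:=3/(\eta^2\delta\theta^2).\tag{14}
$$

Since $\kappa_1=1$, a label of cell $2$ conflicts with all labels of cell $1$ except two of consecutive phases. The phases of $\alpha_j$ and $\alpha_{j+1}$ differ by two, so at least one of them is blocked at every iteration up to $i_E$. Using (14),
$$
i_j\le n_{\alpha_j}(i_j)+n_{\alpha_{j+1}}(i_{j+1})\le(i_j+i_{j+1})/10+2n_0 ,
$$
that is, $i_{j+1}\ge9i_j-20n_0$.

Finally, $\Psi_{\alpha_1}$ starts at $2/\eta$, changes by $O(\eta^2)$ per iteration, and is at most $3/\theta$ at iteration $i_1$. Hence $i_1\ge N^{-c}\eta^{-3}\ge3n_0\ge2$. It follows that $i_{j+1}\ge2i_j$ for all $j<2^L$, and therefore $i_E\ge2^{2^L}$. □
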